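\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\tJ}{\widetilde{J}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\title{\LARGE \bf A Short Proof for Mixed Regular and Impulsive\\ Sampled-data LQR with Preview}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the preview LQR theorem of Daafouz, Loh\'eac and Postoyan. The plant is linear and time-invariant, starts at rest, is driven by held and impulsive inputs, and receives an impulsive disturbance at a known sampling instant. We assume that the sampled model is stabilizable, the state weight positive semi-definite and the input weights positive definite. When the input is measured from the LQR feedback, the cost separates into one quadratic term per sampling instant. The optimal input and the optimal cost are read off together, without an adjoint state or a recursion for the feedforward term. We also specify the Riccati solution, which the original statement needs. The smallest positive semi-definite solution gives the optimum over all inputs. A positive definite solution, if there is one, gives the optimum over stabilizing inputs. The two coincide when the state is observable through its weight.
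\end{abstract}

\section{Introduction}

The use of advance information in linear quadratic (LQ) control has been studied for half a century, see, e.g., \cite{TW75}, and \cite{MM06} for the continuous-time H$_2$ problem. Daafouz, Loh\'eac and Postoyan \cite{DLP24} brought this question to sampled-data systems with mixed regular and impulsive (MRI) inputs. Their motivation includes insulin infusion, where a basal rate and boluses counter a meal announced beforehand. Their main result, \cite[Theorem~3]{DLP24}, gives the optimal input and the optimal cost in closed form. We are interested here in how little is needed to prove it.

In \cite{DLP24}, the proof introduces Lagrange multipliers, decouples the resulting boundary value problem, and evaluates the cost in a second computation. Since sampling makes the problem discrete, other methods apply too. One may store the preview in an augmented state and analyze the larger Riccati equation \cite{HL10}. In \cite{GH20,Yu20}, the quadratic, linear and constant parts of the value function are propagated by backward induction. The shortest argument we know of, and the closest to ours, is that of Liu and Seiler \cite[Theorem~1]{LS23}, see also \cite[Theorem~3]{LLS24}. It starts from the optimal controller, which contains an auxiliary state running backward in time, and completes the square around it. A further identity, for the product of the auxiliary and plant states, then makes two sums telescope. The Riccati solution is taken from the literature under additional rank conditions.

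In this paper, no controller has to be known beforehand and there is no auxiliary state. We write the input as the ordinary LQR feedback plus a deviation. A single sum telescopes, and the disturbance leaves in it one term that is affine in the deviations. These are then minimized independently of one another, which gives the controller, its uniqueness and its cost in one computation. The formulas are those of \cite{DLP24}, and the ingredients are classical. The one-step identity (\ref{eq:step}) below is the usual completion of squares \cite{Astrom70}. Taking deviations from the feedback as the unknowns is the closed-loop paradigm of predictive control \cite{RKR98}, and is dual to the innovations approach to smoothing \cite{KF68}. Our contribution is the short derivation that they yield, with every step proved, including the existence of the Riccati solution.

One point of the original statement needs correcting. It takes a positive definite Riccati solution, while the state weight $Q$ is only semi-definite and stability is not explicitly required. Such a solution may not exist, and it need not give the minimum over all inputs. We prove the formulas over all inputs with the smallest positive semi-definite solution, and over stabilizing inputs with any positive definite solution. Neither result uses an assumption beyond those of \cite{DLP24}. A positive definite solution gives the minimum over all inputs, for every disturbance direction, exactly when $(Q,A)$ is observable.

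Section~\ref{sect:problem} sets up the model. The theorem and its proof are in Section~\ref{sect:design}, followed by two scalar examples in Section~\ref{sect:examples} and by concluding remarks in Section~\ref{sect:conclusion}. The appendix contains the facts on positive definite solutions, which the main proof does not use.\\

\noindent\textbf{Notation.} We write $\N=\{0,1,\ldots\}$, $\delta$ for the Dirac impulse and $I$ for the identity matrix. For symmetric matrices, $\geq$ and $>$ refer to the semi-definite order, and $|x|_M^2:=x^\top Mx$ when $M\geq0$. Sums written $\sum_{k<N}$ start at $k=0$. A matrix is Schur if its eigenvalues lie in the open unit disk.

\section{Problem statement}\label{sect:problem}

Fix a sampling period $T>0$, an integer $N\geq1$ and $\tB\in\R^n$. The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+B(u_c+u_i)+\tB\,\delta(t-NT),\quad x(0^-)=0,
\end{equation}
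with $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. The regular input $u_c$ equals $u_{c_k}$ on $[kT,(k+1)T)$, and the impulsive input is $u_i(t)=\sum_{k\in\N}u_{i_k}\delta(t-kT)$. We stack $u_{c_k}$ and $u_{i_k}$ in $v_k\in\R^{2m}$ and call $\vv=(v_k)_{k\in\N}$ the input. Given $Q\geq0$, $R_c>0$ and $R_i>0$, the goal is to minimize
\begin{equation}\label{eq:cost}
\tJ(\vv):=\int_0^\infty\!\big(|x|_Q^2+|u_c|_{R_c}^2\big)dt+\sum_{k\in\N}|u_{i_k}|_{R_i}^2,
\end{equation}
the disturbance being known from time $0$.

Let $x_k$ be the state at time $kT$, taken after the disturbance if $k=N$, and before the control impulse. By variation of constants, for $0<s<T$,
\begin{equation}\label{eq:Phi}
\begin{gathered}
x(kT+s)=\Phi(s)\begin{bmatrix}x_k\\v_k\end{bmatrix},\\
\Phi(s):=\begin{bmatrix}e^{As}&\int_0^se^{A\tau}d\tau\,B&e^{As}B\end{bmatrix}.
\end{gathered}
\end{equation}
Writing $\Phi(T)=[A_d\;\;B_{di}]$ with $A_d=e^{AT}$, we get $x_0=0$ and
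\begin{equation}\label{eq:sampled}
x_{k+1}=A_dx_k+B_{di}v_k+\begin{cases}\tB&\text{if }k=N-1,\\0&\text{otherwise.}\end{cases}
\end{equation}
An input is called \emph{stabilizing} if $x_k\to0$.

We assume throughout that $(A_d,B_{di})$ is stabilizable. In \cite[Theorem~3]{DLP24}, $(A,B)$ is controllable and $T$ is not pathological, which by definition makes $(A_d,B_{di})$ controllable. Our assumption is thus weaker.

\section{Optimal MRI-LQR design}\label{sect:design}

We first sample the cost and construct the Riccati solution by the standard arguments. The preview problem is solved in Section~\ref{subsect:preview}.

\subsection{Cost function}

Inserting (\ref{eq:Phi}) in (\ref{eq:cost}) gives $\tJ(\vv)=\sum_{k\in\N}\ell(x_k,v_k)$, where $\ell(x,v)$ is the quadratic form with matrix
\begin{equation}\label{eq:weights}
\begin{bmatrix}Q_d&S_d\\S_d^\top&R_d\end{bmatrix}:=\int_0^T\!\Phi^\top Q\Phi\,ds+\mathrm{diag}(0,TR_c,R_i).
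\end{equation}
This matrix is positive semi-definite and $R_d>0$. We denote by $J(x,\vv)$ the same sum along the solution that starts at $x$ and has no disturbance.

\subsection{Riccati equation}

To any $P\geq0$ we associate
\begin{gather*}
\Delta:=R_d+B_{di}^\top PB_{di}>0,\\
K:=-\Delta^{-1}(B_{di}^\top PA_d+S_d^\top),\qquad G:=A_d+B_{di}K,\\
\mathcal{R}(P):=Q_d+A_d^\top PA_d-K^\top\Delta K.
\end{gather*}
The discrete algebraic Riccati equation (DARE) of \cite{DLP24} is $P=\mathcal{R}(P)$. Expanding both sides shows that, for all $x$ and $v$,
\begin{equation}\label{eq:step}
\ell(x,v)+|A_dx+B_{di}v|_P^2=x^\top\mathcal{R}(P)x+|v-Kx|_\Delta^2.
\end{equation}
The following fact is classical; the argument goes back to Kalman \cite{Kalman60}.

\begin{lem}\label{lem:riccati}
The DARE has a smallest positive semi-definite solution $P_\star$, and $|x|_{P_\star}^2\leq J(x,\vv)$ for all $x$ and $\vv$.\hfill$\Box$
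\end{lem}

\begin{proof}
By (\ref{eq:step}), $x^\top\mathcal{R}(P)x$ is the minimum over $v$ of the left-hand side. Set $P_0=0$ and $P_{j+1}=\mathcal{R}(P_j)$. By induction, $|x|_{P_j}^2$ is the least cost of $j$ undisturbed periods starting at $x$. It is therefore nondecreasing in $j$ and at most $J(x,\vv)$, which is finite under a stabilizing feedback. So $P_j$ has a limit $P_\star$, which obeys the same bound and solves the DARE by continuity. As $\mathcal{R}$ is monotone, every solution $P\geq0$ satisfies $P\geq P_j$ for all $j$.
\end{proof}

\subsection{Optimal control with preview}\label{subsect:preview}

\begin{thm}\label{thm:preview}
Let $(A_d,B_{di})$ be stabilizable, and consider either of the following settings.
\begin{itemize}
\item[(a)] $P=P_\star$, and all inputs are admissible.
\item[(b)] $P\geq0$ solves the DARE with $G$ Schur, and the admissible inputs are the stabilizing ones.
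\end{itemize}
Then (\ref{eq:cost}) has a unique admissible minimizer, namely
\begin{equation}\label{eq:law}
v_k=Kx_k+f_k,
\end{equation}
where $f_k:=-\Delta^{-1}B_{di}^\top(G^\top)^{N-k-1}P\tB$ for $k<N$ and $f_k:=0$ for $k\geq N$. Its cost is
\begin{equation}\label{eq:value}
\tJ^\star:=\tB^\top P\tB-\tB^\top P\Gamma P\tB,
\end{equation}
where $\Gamma:=\sum_{j<N}G^jB_{di}\Delta^{-1}B_{di}^\top(G^\top)^j$.\hfill$\Box$
\end{thm}

\begin{proof}
Take any input and let $e_k:=v_k-Kx_k$. By (\ref{eq:sampled}), the state just before the disturbance is
$$
y:=x_N-\tB=\sum_{k<N}G^{N-k-1}B_{di}e_k,
$$
so that $\tB^\top Py=-\sum_{k<N}f_k^\top\Delta e_k$. Sum (\ref{eq:step}), in which $\mathcal{R}(P)=P$, over $k<M$ with $M\geq N$. The terms in $P$ telescope, except across the disturbance:
\begin{align}
\sum_{k<M}&\ell(x_k,v_k)+|x_M|_P^2\nonumber\\
&=|y+\tB|_P^2-|y|_P^2+\sum_{k<M}|e_k|_\Delta^2\label{eq:jump}\\
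&=|\tB|_P^2+\sum_{k<M}\big(|e_k|_\Delta^2-2f_k^\top\Delta e_k\big)\nonumber\\
&=\tJ^\star+\sum_{k<M}|e_k-f_k|_\Delta^2.\label{eq:squares}
\end{align}
The last line uses $\sum_{k<N}|f_k|_\Delta^2=\tB^\top P\Gamma P\tB$.

By (\ref{eq:squares}), the input (\ref{eq:law}) has finite cost. It is admissible, since it gives $x_{k+1}=Gx_k$ for $k\geq N$. Moreover, $|x_M|_P\to0$ for every admissible input of finite cost. This holds by definition in (b), and in (a) because Lemma~\ref{lem:riccati} gives $|x_M|_P^2\leq\sum_{k\geq M}\ell(x_k,v_k)$ for $M\geq N$. For all these inputs, (\ref{eq:squares}) therefore becomes
$$
\tJ(\vv)=\tJ^\star+\sum_{k\in\N}|v_k-Kx_k-f_k|_\Delta^2,
$$
which proves the theorem.
\end{proof}

\begin{rem}\label{rem:formulas}
The matrices $G$ and $\Gamma$ are those of \cite{DLP24}, where they are written differently. Let $W:=B_{di}R_d^{-1}B_{di}^\top$ and note that $\det(I+WP)=\det(R_d^{-1}\Delta)\neq0$. The definitions of $K$ and $\Delta$ give
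$$
R_dK+B_{di}^\top PG=-S_d^\top,\quad B_{di}^\top(I+PW)=\Delta R_d^{-1}B_{di}^\top.
$$
Multiplying on the left by $B_{di}R_d^{-1}$ and $B_{di}\Delta^{-1}$, respectively, we find
\begin{gather*}
G=(I+WP)^{-1}(A_d-B_{di}R_d^{-1}S_d^\top),\\
B_{di}\Delta^{-1}B_{di}^\top=W(I+PW)^{-1},
\end{gather*}
which are the expressions used there. The statement in \cite{DLP24} describes $x_k$ as initialized at $\tB$. Its proof starts from $x_0=0$ and adds $\tB$ at step $N$, as in (\ref{eq:sampled}).\hfill$\Box$
\end{rem}

It remains to place the positive definite solution of \cite{DLP24} in Theorem~\ref{thm:preview}. The next proposition, proved in the appendix, does so.

\begin{prop}\label{prop:definite}
Let $(A_d,B_{di})$ be stabilizable.
\begin{itemize}
\item[(i)] If $P>0$ solves the DARE, then $G$ is Schur.
\item[(ii)] If $(Q,A)$ is observable, then $P_\star>0$ and the DARE has no other positive definite solution.
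\item[(iii)] If $(Q,A)$ is not observable and $P>0$ solves the DARE, then there is a $\tB$ for which (\ref{eq:law}) does not minimize (\ref{eq:cost}) over all inputs.\hfill$\Box$
\end{itemize}
\end{prop}

By (i) and setting (b), \cite[Theorem~3]{DLP24} holds over stabilizing inputs for any positive definite solution. By (ii) and setting (a), it holds over all inputs when $(Q,A)$ is observable. In the remaining case, (iii) shows that $P>0$ has to be replaced, and setting (a) provides the replacement.

\begin{rem}\label{rem:offgrid}
The proof also covers a disturbance between two sampling instants, a situation raised in \cite[Remark~3]{DLP24}. Suppose it occurs at the known time $NT-\theta$ with $0<\theta<T$. It then adds $e^{As}\tB$ to $x(NT-\theta+s)$ for $0<s\leq\theta$. Expanding the cost of that period and $|x_N|_P^2$, we see that (\ref{eq:jump}) holds with the actual cost of $[0,MT)$ on the left, and with $|y+\tB|_P^2-|y|_P^2$ replaced by $c+2g^\top x_{N-1}+2h^\top v_{N-1}$, where
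\begin{align*}
c&:=|e^{A\theta}\tB|_P^2+\int_0^\theta|e^{As}\tB|_Q^2\,ds,\\
\begin{bmatrix}g\\h\end{bmatrix}&:=\Phi(T)^\top Pe^{A\theta}\tB+\int_0^\theta\!\Phi(T-\theta+s)^\top Qe^{As}\tB\,ds.
\end{align*}
This term is again affine in the $e_k$. In both settings, the minimizer is thus (\ref{eq:law}) with $f_k=0$ for $k\geq N$, $f_{N-1}=-\Delta^{-1}h$ and
$$
f_k=-\Delta^{-1}B_{di}^\top(G^\top)^{N-k-2}(g+K^\top h),\quad k<N-1.
$$
Its cost is $c-\sum_{k<N}|f_k|_\Delta^2$.\hfill$\Box$
\end{rem}

\section{Examples}\label{sect:examples}

In both examples, $n=m=1$ and $B=\tB=R_c=R_i=T=1$. The assumptions of \cite[Theorem~3]{DLP24} are satisfied.

\subsection{Choice of the Riccati solution}

Let $Q=0$ and $\alpha:=e^{A}$. The DARE reads $P=\alpha^2P/(1+WP)$ with $W>0$, so $P_\star=0$. Setting (a) returns the zero input, which costs nothing. If $A\leq0$, there is no positive solution. If $A>0$, there is one, $P=(\alpha^2-1)/W$, and it gives $G=1/\alpha$ and $\tJ^\star=\alpha^{-2N}P>0$. This is the least cost of stabilization, but not the minimum over all inputs.

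\subsection{A singular closed-loop matrix}

Let $A=0$ and $Q=6$. Then $A_d=1$, $B_{di}=[1\;\;1]$, $Q_d=6$ and
$$
S_d=[3\;\;6],\quad R_d=\begin{bmatrix}3&3\\3&7\end{bmatrix},\quad P_\star=\tfrac34,\quad K=-\tfrac14\begin{bmatrix}1\\3\end{bmatrix}.
$$
Hence $G=0$, and the only nonzero feedforward term is $f_{N-1}=[-\tfrac15\;\;0]^\top$. Preview lowers the cost from $3/4$ to $3/5$ for every $N\geq1$. So $G$ may be singular although $A_d$ is invertible. Its inverse appears in an intermediate step of the proof in \cite{DLP24}, and the standing assumptions of \cite{LS23} exclude this case. The proof of Theorem~\ref{thm:preview} needs no such condition.

\section{Conclusion}\label{sect:conclusion}

For a stabilizable MRI sampled-data model, the preview controller and its cost follow from one telescoping sum, once the input is measured from the LQR feedback. The same computation shows which Riccati solution goes with which class of inputs, and it handles a disturbance occurring at a known time between samples.

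The argument relies on the deviations being free. Constraints such as the non-negativity of an insulin dose couple them again, and are not addressed here.

\section*{Appendix: Proof of Proposition~\ref{prop:definite}}

(i) Suppose $G\xi=\lambda\xi$ with $\xi\neq0$ and $|\lambda|\geq1$. Identity (\ref{eq:step}) extends to complex vectors, with conjugate transposes, and gives $\ell(\xi,K\xi)=(1-|\lambda|^2)|\xi|_P^2$. Since $\ell\geq0$ and $P>0$, we get $|\lambda|=1$ and $\ell(\xi,K\xi)=0$. By (\ref{eq:weights}), $K\xi=0$, and the semi-definite matrix of $\ell$ annihilates $(\xi,0)$. Thus $A_d\xi=\lambda\xi$, $Q_d\xi=0$ and $S_d^\top\xi=0$. The definition of $K$ and the DARE now give
$$
B_{di}^\top P\xi=0,\qquad A_d^\top P\xi=\lambda^{-1}P\xi.
$$
As $P\xi\neq0$, the number $\lambda^{-1}$, of modulus one, is an eigenvalue of $A_d+B_{di}F$ for every $F$. This contradicts stabilizability.

(ii) If $|x|_{P_\star}=0$, then (\ref{eq:step}) with $P=P_\star$ and $v=Kx$ gives $\ell(x,Kx)=0$. By (\ref{eq:weights}), $Kx=0$ and $Qe^{As}x=0$ on $[0,T]$, so $x=0$ by observability. Hence $P_\star>0$. Now let $P>0$ be any solution of the DARE. Summing (\ref{eq:step}) along an undisturbed solution from $x$ with $x_k\to0$ yields
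\begin{equation}\label{eq:nopreview}
J(x,\vv)=|x|_P^2+\sum_{k\in\N}|v_k-Kx_k|_\Delta^2.
\end{equation}
By (i), the feedback $v_k=Kx_k$ produces such a solution. So $|x|_P^2$ is the least cost among them, and this determines $P$.

(iii) Choose $\tB\neq0$ with $Qe^{As}\tB=0$ for all $s$. The zero input has zero cost, and it is the only such input because $R_c,R_i>0$. If (\ref{eq:law}) were optimal, it would therefore vanish, so that $x_N=\tB$. By (i) and (\ref{eq:nopreview}), its cost from step $N$ on would be $|\tB|_P^2>0$, a contradiction.

\end{document}
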